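# A Short Proof of Statistical Sufficiency in Empirical $L_2$ Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelson and Tishby bounded the number of random linear statistics needed to identify each member of a function class up to a small empirical $L_2$ error, in terms of its VC or parametric Pollard dimension. We prove their theorem from the definitions, using one variance computation and one union bound over a sequence of nets. No result on Gaussian processes, convex bodies or covering numbers is assumed. The proof saves a logarithmic factor in each of their bounds for real valued classes.

## 1 Introduction

A statistic is sufficient when it retains everything the data say about an unknown parameter. Mendelson and Tishby [8] proposed an approximate version of this notion, in which the unknown is a function and the statistics are linear combinations of its values on a sample.

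Let $\mathcal F$ be a nonempty class of functions from a set $\Omega$ into $[0,1]$. Fix $n>1$ and a sample $\omega_1,\dots,\omega_n$, with empirical measure $\mu_n$. We identify $f$ with the vector of its values on the sample and write
$$\|f\|^2=\|f\|^2_{L_2(\mu_n)}=\frac1n\sum_{i=1}^n f(\omega_i)^2 .$$
The Euclidean norm on $\mathbb R^m$ is $|\cdot|$, and $\#A$ is the cardinality of $A$. Constants denoted by $C$ are absolute, those denoted by $C_p$ depend only on $p$, and both may change from line to line.

**Definition 1.1** *Linear combinations $S_1,\dots,S_m$ of the evaluations at the sample points are $\varepsilon$-sufficient for $\mathcal F$ in $L_2(\mu_n)$ if $\|f-h\|^2<\varepsilon$ whenever $f,h\in\mathcal F$ and $S_i(f)=S_i(h)$ for all $i$.*

The statistics used in [8], and here, are the *Gaussian statistics*
$$S_i(f)=\sum_{j=1}^n g_{ij}f(\omega_j),\qquad 1\le i\le m,$$
where the $g_{ij}$ are independent standard Gaussian variables.

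The main theorem of [8], Theorem 4.2 there, says that $Cd/\varepsilon$ statistics suffice for a $\{0,1\}$ class of VC dimension $d$. If instead the parametric Pollard dimension satisfies $P_t(\mathcal F)\le\gamma t^{-p}$, the number is
$$C_p\frac\gamma\varepsilon\log^2n\quad(p<2),\qquad C_2\frac\gamma\varepsilon\log^4n\quad(p=2),\qquad C_p\frac\gamma\varepsilon n^{1-2/p}\log^2n\quad(p>2).$$
Here $\gamma\ge1$, as in the estimate [8, Theorem 3.3] on which the theorem rests. The random choice succeeds with probability larger than $1-\delta$ if in addition $m>C\log(1/\delta)$.

All of these assertions follow from Theorem 4.2 below. Its proof is complete at the end of Section 4.1.

## 2 Theoretical Background

**Definition 2.1** *A finite set $E\subset\Omega$ is $t$-shattered by $\mathcal F$ if there is $r:E\to\mathbb R$ such that, for each $E'\subset E$, some $f\in\mathcal F$ satisfies $f\ge r+t/2$ on $E'$ and $f\le r-t/2$ on $E\setminus E'$. The parametric Pollard dimension $P_t(\mathcal F)$ is the supremum of the sizes of such sets. For a $\{0,1\}$ class it takes the same value for all $0<t\le1$, and this value is $VC(\mathcal F)$.*

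The proof in [8] starts from the covering theorems of Haussler [6] and of Alon, Ben-David, Cesa-Bianchi and Haussler [1]. These are turned into bounds on the $\ell$-norm, by Dudley's inequality [3] or, when $p\ge2$, by a separate truncated chaining. The theorem of Pajor and Tomczak-Jaegermann [11] on random sections of convex bodies and Gordon's probability estimate [4] then finish the argument.

Later work shortens this route. The simplest version we know takes its covering estimate from Mendelson and Vershynin [9], whose proof uses a small deviation lemma and a separating tree, followed by a random extraction of coordinates to remove the dependence on $n$. One then applies Dudley's inequality and the form of the section theorem in [13, Section 5], which rests on symmetrization, the contraction principle and Gaussian concentration. This route already improves the logarithms in [8] (see also [12]). Our contribution is therefore the proof rather than the rates.

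We proceed in two steps. Section 3 shows that a separated family $A$ shatters at least $\sqrt{\#A}$ sets. Counting shattered sets by splitting the family goes back to Pajor [10] and, for real valued classes, to [1]. The square root bound and the use of variance come from [9]. What appears to be new is the computation (3.3)–(3.4) on an extremal subfamily, which replaces both the small deviation lemma and the tree.

Section 4 applies the Gaussian matrix directly to the resulting nets, so neither the $\ell$-norm nor the section theorem is needed. We use a lower bound on one net and upper bounds along the finer ones. This is a known form of chaining, used for instance in [2]. See also [7] for bounds on sections obtained from coverings.

## 3 Packing estimates in $L_2(\mu_n)$

**Lemma 3.1** *Let $t=1/q$ for a positive integer $q$, and let $d\ge\min\{n,P_t(\mathcal F)\}$. If distinct members of $A\subset\mathcal F$ are at distance greater than $5t$, then*
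$$\#A\le(nq+1)^{2d}.$$

**Proof:** The set $A$ is bounded and separated in $\mathbb R^n$, hence finite. Assume it is nonempty.

A *cut* is a pair $(i,s)$ with $1\le i\le n$ and $s\in\{0,t,\dots,1-t\}$. Its two *sides* are $\{f:f(\omega_i)\le s\}$ and $\{f:f(\omega_i)\ge s+t\}$. A family $B\subset A$ *shatters* a set of cuts if, however one side of each cut is chosen, some member of $B$ lies on all the chosen sides. Let $\sigma(B)$ be the number of sets of cuts shattered by $B$. Thus $\sigma(\emptyset)=0$, while a single function shatters only the empty set and has $\sigma=1$.

Two cuts at the same point of $\Omega$ cannot be shattered. So the cuts in a shattered set lie at distinct points, and these points are $t$-shattered with the levels $s+t/2$. There are at most $d$ of them, and there are $nq$ cuts in all. Hence
$$\sigma(A)\le(nq+1)^d.\tag{3.1}$$

Let $B^-$ and $B^+$ be the parts of $B$ on the two sides of a cut $c$. A set $I$ shattered by either part omits $c$ and is shattered by $B$. If both parts shatter $I$, then $B$ also shatters $I\cup\{c\}$. Therefore
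$$\sigma(B^-)+\sigma(B^+)\le\sigma(B).\tag{3.2}$$

Now choose a nonempty $B\subset A$ that minimizes $\rho=\sigma(B)/\sqrt{\#B}$. It is enough to show that $B$ is a single function. In that case $\rho=1$, so $\#A\le\sigma(A)^2$ and (3.1) applies.

Let $X,Y$ be independent and uniform on $B$, with values $X_i,Y_i$ at $\omega_i$. Fix $i$ and put $a_s=\Pr(X_i\le s)$ and $b_s=\Pr(X_i\ge s+t)$. Minimality gives $\sigma(B^\pm)\ge\rho\sqrt{\#B^\pm}$, so (3.2) yields $\sqrt{a_s}+\sqrt{b_s}\le1$. Squaring and summing over $s$,
$$2\sum_s\sqrt{a_sb_s}\le\sum_s(1-a_s-b_s)=\sum_s\Pr(s<X_i<s+t)\le1.\tag{3.3}$$

A subinterval of $[0,1]$ is covered by the grid intervals it contains and at most two more. Hence
$$(X_i-Y_i)_+\le2t+t\sum_s\mathbf 1\{Y_i\le s,\ X_i\ge s+t\}.$$
By independence, the indicator has $L_2$ norm $\sqrt{a_sb_s}$. The triangle inequality gives
$$\big(\mathbb E(X_i-Y_i)_+^2\big)^{1/2}\le2t+t\sum_s\sqrt{a_sb_s}\le\frac{5t}2.\tag{3.4}$$

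By symmetry $\mathbb E(X_i-Y_i)^2\le25t^2/2$ for each $i$, and so $\mathbb E\|X-Y\|^2\le25t^2/2$. If $B$ had two or more members, we would have $\|X-Y\|>5t$ with probability at least $1/2$, a contradiction. ∎

## 4 Application of the packing estimates

Let $\Gamma$ be the $m\times n$ matrix $n^{-1/2}(g_{ij})$. Two functions have the same Gaussian statistics exactly when their difference lies in $\ker\Gamma$.

For fixed $v$, the vector $\Gamma v$ is distributed as $\|v\|Z$, where $Z$ is standard Gaussian in $\mathbb R^m$. Direct integration gives $\mathbb Ee^{\lambda|Z|^2}=(1-2\lambda)^{-m/2}$ for $\lambda<1/2$. Markov's inequality, with $\lambda=-1/(2\theta^2)$ and with $\lambda=1/4$, shows that for $\theta,H>0$,
$$\Pr\big(|Z|\le\theta\sqrt m\big)\le(\theta\sqrt e)^m,\qquad \Pr\big(|Z|\ge4\sqrt H\big)\le2^{m/2}e^{-4H}.\tag{4.1}$$

**Theorem 4.1** *Let $1\le d_1\le d_2\le\cdots$ satisfy $d_j\ge\min\{n,P_{2^{-j}}(\mathcal F)\}$, and set*
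$$H_j=4d_j(j+\log n),\qquad L=\sum_{j\ge1}2^{-j}\sqrt{H_j}.$$
*For every $m\ge1$, with probability larger than $1-e^{-m}$, all $f,h\in\mathcal F$ satisfy*
$$\|f-h\|\le\frac C{\sqrt m}\big(L+|\Gamma(f-h)|\big).$$

**Proof:** For $j\ge0$, let $N_j$ be a maximal subset of $\mathcal F$ with mutual distances greater than $5\cdot2^{-j}$. The set $N_0$ is a single function, and we put $H_0=0$. Since $n2^j+1\le ne^j$ for $j\ge1$, Lemma 3.1 gives $\#N_j\le e^{H_j/2}$.

Let $k$ be the largest index with $H_k\le m$. Consider the inequalities
$$|\Gamma(u-v)|\ge\tfrac1{40}\sqrt m\,\|u-v\|\qquad(u,v\in N_k),\tag{4.2}$$
$$|\Gamma(u-v)|\le4\sqrt{H_j}\,\|u-v\|\qquad(j>k,\ u\in N_j,\ v\in N_{j-1}).\tag{4.3}$$
We have $H_{k+1}>m$ and $H_{j+1}\ge H_j+4$. By (4.1), the probability that any of these inequalities fails is at most
$$e^m\Big(\frac{\sqrt e}{40}\Big)^m+2^{m/2}\sum_{j>k}e^{-3H_j}\le2e^{-2m}<e^{-m}.$$

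Suppose they all hold. Given $f\in\mathcal F$, maximality provides $f_j\in N_j$ with $\|f-f_j\|\le5\cdot2^{-j}$. Then $f_j\to f$ and $\|f_j-f_{j-1}\|\le15\cdot2^{-j}$, so (4.3) gives
$$|\Gamma(f-f_k)|\le\sum_{j>k}|\Gamma(f_j-f_{j-1})|\le60L.$$
Also, because $m<H_{k+1}$,
$$\sqrt m\,\|f-f_k\|\le10\cdot2^{-(k+1)}\sqrt{H_{k+1}}\le10L.$$
The same bounds hold for $h$. Applying (4.2) to $f_k$ and $h_k$,
$$\sqrt m\,\|f-h\|\le20L+40\,|\Gamma(f_k-h_k)|\le20L+40\big(|\Gamma(f-h)|+120L\big).\qquad∎$$

### 4.1 The number of sufficient statistics

**Theorem 4.2** *Let $\mathcal F$ be a class of functions into $[0,1]$, let $\mu_n$ be an empirical measure with $n>1$, and let $\varepsilon>0$.*

1. *If $\mathcal F$ is a $\{0,1\}$ class, then for every $m\ge1$ the Gaussian statistics are almost surely $\varepsilon$-sufficient in $L_2(\mu_n)$.*
2. *Suppose that $P_t(\mathcal F)\le\gamma t^{-p}$ for all $t>0$, where $\gamma\ge1$ and $p>0$. The Gaussian statistics are $\varepsilon$-sufficient in $L_2(\mu_n)$ with probability larger than $1-e^{-m}$, provided that*
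$$m\ge C_p\frac\gamma\varepsilon\cdot\begin{cases}\log n&\text{if }0<p<2,\\ \log^3n&\text{if }p=2,\\ n^{1-2/p}\log n&\text{if }p>2.\end{cases}$$

*In both cases the probability of success exceeds $1-\delta$ if also $m\ge\log(1/\delta)$.*

**Proof:** A $\{0,1\}$ class has finitely many nonzero differences $f-h$ on the sample. Each satisfies $S_1(f-h)\ne0$ almost surely, which proves the first part.

For the second part, let $J=\lceil p^{-1}\log_2n\rceil$. Since $\gamma2^{pJ}\ge n$, we may take $d_j=\gamma2^{p\min\{j,J\}}$ in Theorem 4.1. The term of $L$ with index $J+l$ is at most $2^{-l}\sqrt{1+l}$ times the term with index $J$. For $j\le J$ we have $j+\log n\le C_p\log n$. Hence
$$L\le C_p\sqrt{\gamma\log n}\,\sum_{j=1}^J2^{j(p/2-1)}.$$
The last sum is at most $C_p$ if $p<2$, at most $C\log n$ if $p=2$, and at most $C_pn^{1/2-1/p}$ if $p>2$. On the event of Theorem 4.1, functions with the same statistics satisfy $\|f-h\|^2\le CL^2/m$. This is less than $\varepsilon$ for the stated values of $m$. ∎

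The theorem of [8] follows. If $\varepsilon>1$, or if $\mathcal F$ is a $\{0,1\}$ class of VC dimension $0$, no statistics are needed. Otherwise the first part uses $1\le d/\varepsilon$ statistics. In the second part, rounding $m$ up to an integer changes only $C_p$, and each bound has one factor of $\log n$ fewer than its counterpart in Section 1.

**Remark 1** Suppose the sample satisfies $|\mathbb E_\mu(f-h)^2-\mathbb E_{\mu_n}(f-h)^2|\le\varepsilon$ for all $f,h\in\mathcal F$. Then the same statistics are $2\varepsilon$-sufficient in $L_2(\mu)$, so the passage to general measures in [8, Corollary 4.4] is unchanged. The method of [8] also controls the convex hull of $\mathcal F$. That by-product is not part of the theorem, and we do not reprove it.

### 4.2 Example

Let $\mathcal F$ consist of the $1$-Lipschitz functions from $[0,1]$ to $[0,1]$. If $\omega<\omega'$ belong to a $t$-shattered set, the two opposite patterns on these points give $f,h\in\mathcal F$ with
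$$2t\le\big(f(\omega')-f(\omega)\big)+\big(h(\omega)-h(\omega')\big)\le2(\omega'-\omega).$$
Thus $P_t(\mathcal F)\le1+1/t\le2/t$ for $t\le1$, and $P_t(\mathcal F)=0$ for $t>1$. By Theorem 4.2, $C\varepsilon^{-1}\log n$ Gaussian statistics suffice.

## 5 Estimates independent of the sample size

This appendix is not needed for Theorem 4.2. It shows that the proof of Lemma 3.1, with weights added, gives the dimension free bound of [9] for empirical measures. For binary classes, Hanneke and Shaeiri [5] have used weighted shattering to obtain a packing bound of Haussler's type. What follows is a real valued counterpart.

**Lemma 5.1** *Let $t,q,d$ be as in Lemma 3.1, with $d\ge1$. If distinct members of $A\subset\mathcal F$ are at distance greater than $7t$, then $\#A\le(eq^2)^{2d}$.*

**Proof:** Give a set $I$ of cuts the weight $\lambda^{\#I}$, where $\lambda=dq/n$. Let $\sigma(B)$ now be the total weight of the sets shattered by $B$. Then
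$$\sigma(A)\le\sum_{0\le k\le d}\frac{(nq\lambda)^k}{k!}\le(eq^2)^d.$$
Choose $B$, $X$ and $Y$ as before. Again it suffices to show that $\#B=1$.

Let $w_{i,s}$ be the fraction of $\sigma(B)$ contributed by sets containing the cut $(i,s)$. Shattered sets have at most $d$ elements, so $\sum_{i,s}w_{i,s}\le d$. The argument for (3.2) now gives
$$\sigma(B^-)+\sigma(B^+)\le(1+w_{i,s}/\lambda)\,\sigma(B).$$
Hence $\sqrt{a_s}+\sqrt{b_s}\le1+w_{i,s}/\lambda$. The left side is at most $2$, and therefore
$$2\sqrt{a_sb_s}\le1-a_s-b_s+3w_{i,s}/\lambda.$$

Let $y_i$ be the left side of (3.4). We obtain $y_i\le\frac{5t}2+\frac{3t}{2\lambda}\sum_sw_{i,s}$. Since $y_i\le1$, this implies
$$y_i^2\le\frac{25t^2}4+\frac{3t}\lambda\sum_sw_{i,s}.$$
Averaging over $i$ and using $d/(n\lambda)=t$ gives $\mathbb E\|X-Y\|^2\le37t^2/2<(7t)^2/2$. This forces $\#B=1$. ∎

With $7$ in place of $5$, the proof of Theorem 4.1 now works for $H_j=10jd_j$. For $p<2$ this gives $L\le C_p\sqrt\gamma$, so $C_p\gamma/\varepsilon$ statistics suffice for every $n$. For a $\{0,1\}$ class of VC dimension $d\ge1$ it gives $L\le C\sqrt d$. With $Cd/\varepsilon$ statistics, the first part of Theorem 4.2 therefore holds in the stable form of Theorem 4.1, where the statistics need only agree approximately.

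## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler: Scale-sensitive dimensions, uniform convergence, and learnability, J. ACM 44, 615–631, 1997.

[2] A. Bora, A. Jalal, E. Price, A.G. Dimakis: Compressed sensing using generative models, ICML 2017, arXiv:1703.03208.

[3] R.M. Dudley: The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, J. Funct. Anal. 1, 290–330, 1967.

[4] Y. Gordon: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Lecture Notes in Mathematics 1317, 84–106, 1988.

[5] S. Hanneke, A. Shaeiri: Shattering, stars, and thresholds, arXiv:2612.37345, 2026.

[6] D. Haussler: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory Ser. A 69, 217–232, 1995.

[7] A.E. Litvak, A. Pajor, N. Tomczak-Jaegermann: Diameters of sections and coverings of convex bodies, J. Funct. Anal. 231, 438–457, 2006.

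[8] S. Mendelson, N. Tishby: Statistical sufficiency for classes in empirical $L_2$ spaces, COLT 2000, 81–89.

[9] S. Mendelson, R. Vershynin: Entropy and the combinatorial dimension, Invent. Math. 152, 37–55, 2003.

[10] A. Pajor: *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, 1985.

[11] A. Pajor, N. Tomczak-Jaegermann: Subspaces of small codimension of finite-dimensional Banach spaces, Proc. Amer. Math. Soc. 97, 637–642, 1986.

[12] M. Rudelson, R. Vershynin: Combinatorics of random processes and sections of convex bodies, Ann. of Math. 164, 603–648, 2006.

[13] R. Vershynin: Estimation in high dimensions: a geometric perspective, arXiv:1405.5103, 2014.
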